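# Exact Separation of Information and Noise by the Normalized ML Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Rissanen proposed that the logarithm of the normalizing constant $C_n$ of the normalized maximum likelihood (*NML*) distribution measures the useful information in data, the rest being noise. We ask whether this holds literally. Can the data be produced, with exactly the right distribution under every model in the class, from an index with only $C_n$ values and a noise whose distribution does not depend on the model? Fewer values never suffice.

We show that for exponential families with at least three parameters, ranging over a smooth compact convex set, the least number of values is exactly $\lceil C_n\rceil$ for all large $n$. For other regular classes on such sets the same holds up to an exponentially small change in $C_n$. With one parameter and unimodal likelihoods at most one more value is needed, for every $n$. For every regular class the ratio of the least number to $C_n$ tends to one.

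**Index Terms** - channel simulation, likelihood ratio, *MDL*-principle, noise, stochastic complexity, useful information

## 1 Introduction

This paper asks whether the separation of data into useful information and noise, which Rissanen [13] reads off the *NML* distribution, can be carried out exactly. For a class of models $f(x^n;\theta)$, $\theta\in\Omega$, this distribution, due to Shtarkov [14], is

$$\hat f(x^n)=\frac{\sup_\theta f(x^n;\theta)}{C_n},\qquad C_n=\int\sup_\theta f(x^n;\theta)\,dx^n. \tag{1}$$

In [13] the number $\ln C_n$ is called the information in the data. The justification, which draws on [1], is that $\Omega$ breaks up into $C_n$ equally probable cells, and that nothing remains to be learned once the cell of the maximum likelihood estimate $\hat\theta(x^n)$ is known. This is only an approximation, even for large $n$. The width of a cell is comparable with the standard deviation of the estimate, so the position within the cell still depends on $\theta$.

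We look instead for a representation

$$X^n=\phi(T,U),\qquad T\in\{1,\dots,M\}, \tag{2}$$

in which neither the map $\phi$ nor the distribution of the noise $U$ depends on $\theta$. The parameter acts only through the choice of the index $T$, given $U$, and $X^n$ must have exactly the density $f(x^n;\theta)$. Let $M_n$ be the least possible $M$.

This is the cost of simulating the channel $\theta\to X^n$ once, without error, with shared randomness. For finite channels Cubitt, Leung, Matthews and Winter [5] showed that the cost is $\lceil C_n\rceil$ if arbitrary non-signalling correlations are allowed. With shared randomness alone it can be far larger, although for powers of a fixed channel the two costs have the same exponential rate. Exact values for certain symmetric channels are given in [6]. Rejection sampling from $M$ draws of $\hat f$ has error at most about $e^{-M/C_n}$, and for some channels an error near $1/e$ is unavoidable at $M=C_n$, [11]. The general bound for exact simulation with variable length has the form $I+\ln I+O(1)$, where $I$ is the mutual information, [9].

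Closest to our setting are the couplings of Wilson [17], which for unimodal location families take $C_n$ distinct values on the average. Such averages are also studied in [10]. Finally, with $k$ parameters, approximately sufficient statistics of length $\frac k2\ln n+o(\ln n)$ are constructed in [8].

None of these results determines $M_n$ for regular statistical models. Our main result, Theorem 3, is that

$$M_n=\lceil C_n\rceil \tag{3}$$

for large $n$ in exponential families with $k\ge3$ and a smooth convex parameter set, with an exponentially small correction to $C_n$ in other regular classes. The data may be discrete or continuous. Theorem 1 comes within one of (3) for $k=1$ and every $n$. Theorem 2 shows that the size of Rissanen's cells is a sharp threshold, and Theorem 4 gives $\ln M_n=\ln C_n+o(1)$ for every $k$.

## 2 A Decomposition Problem

The data range over a Borel subset of a Euclidean space. The densities are taken with respect to a $\sigma$-finite measure, they are continuous in $\theta$, and $C_n<\infty$. Write $P_\theta$ for the distribution of $X^n$, and put

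$$\mu(A)=\int_A\sup_\theta f(x^n;\theta)\,dx^n,\qquad \hat P=\mu/C_n.$$

Throughout, $A$ and $B$ denote complementary Borel sets of data sequences.

In (2) we may replace the noise by the random *list* of sequences $Y_i=\phi(i,U)$, $i=1,\dots,M$. We say that a list *serves* $\theta$ if an index $T$ can be chosen, possibly at random, so that $Y_T$ has the distribution $P_\theta$. Then $M_n$ is the length of the shortest list that serves every $\theta$. By Strassen's form of the marriage theorem [15], a list serves $\theta$ if and only if

$$v(B):=\Pr\{Y_1,\dots,Y_M\in B\}\le P_\theta(B)\quad\text{for all }B. \tag{4}$$

This criterion was applied to channel simulation in [7] and [6]. For independent entries it is familiar from auction theory, [3].

A list that serves the whole class satisfies

$$\sum_i\Pr\{Y_i\in A\}\ge\mu(A). \tag{5}$$

Indeed, the left hand side is a measure that dominates every $P_\theta$, and $\mu$ is the least such measure. In particular, we have the known bound $M_n\ge\lceil C_n\rceil$.

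**Theorem 1** *Let $\Omega$ be a subset of the real line, and suppose that*

$$\Lambda_n=\sup_{\theta_0<\dots<\theta_J}\ \sum_{j=1}^J\frac12\int|f(x^n;\theta_j)-f(x^n;\theta_{j-1})|\,dx^n$$

*is finite. Then $M_n\le\lceil\Lambda_n\rceil+2$. In particular, if every likelihood function is unimodal, then for every $n$*

$$\lceil C_n\rceil\le M_n\le\lceil C_n\rceil+1. \tag{6}$$

**Proof:** We allow costs, which are needed in an example below. Let $Q_0,\dots,Q_J$ be distributions on a finite set, with all probabilities multiples of $1/N$. Give each point $x$ an integer cost $\gamma(x)$ between $1$ and $\bar\gamma$, and suppose that

$$\sum_x\gamma(x)\rho(x)\le M-2\bar\gamma+1,\qquad \rho(x)=Q_0(x)+\sum_{j=1}^J\big(Q_j(x)-Q_{j-1}(x)\big)^+. \tag{7}$$

We show that a random set of total cost at most $M$ serves every $Q_j$.

Build an array with $N$ rows, whose column $j$ contains each $x$ exactly $NQ_j(x)$ times, changing as few entries as possible from one column to the next. The rows then contain $N\rho(x)$ runs of $x$ in all. Let the cost of a row be the sum of the costs of its runs. It suffices to rearrange the columns so that no row costs more than $M$, and then to pick a row uniformly.

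We prove by induction on $N$ that this is possible for any array of total cost at most $N(M-2\bar\gamma+1)$. If a row $u$ costs more than $M$, another row $u'$ costs at most $M$. Put

$$\sigma(s)=\mathrm{cost}(u_0\dots u_s)+\mathrm{cost}(u'_{s+1}\dots u'_J).$$

Since $\sigma(-1)\le M<\sigma(J)$, there is an $s$ with $\sigma(s)\le M<\sigma(s+1)$. Then $u$ starts a run at $s+1$, and $\sigma(s)\ge M-\bar\gamma+1$. Exchange the parts of the two rows after $s$. One new row costs at most $\sigma(s)\le M$, and we set it aside. At most one run has been cut, so the other costs at most

$$\mathrm{cost}(u)+\mathrm{cost}(u')+\bar\gamma-\sigma(s)\le\mathrm{cost}(u)+\mathrm{cost}(u')-(M-2\bar\gamma+1).$$

The induction hypothesis therefore applies to the remaining rows.

For unit costs, the left hand side of (7) is one plus the sum of the successive total variation distances. To pass to the general case with $M=\lceil\Lambda_n\rceil+2$, identify the data space with a Borel subset of $[0,1]$. The distributions on $[0,1]^M\times\{1,\dots,M\}$ form a weakly compact set. Hence so do the pairs formed by the distribution of a list and a distribution that it serves. Rounding the data to a finite grid does not increase total variation distances, and rational points are dense in the rational polytope defined by (7). By taking limits we can thus serve any finite set of parameters. By the finite intersection property we can serve them all. Entries outside the data space are almost never chosen and may be replaced arbitrarily.

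Finally, a unimodal sequence satisfies $\sum_j|f_j-f_{j-1}|=2\max_jf_j-f_0-f_J$. Integration gives $\Lambda_n\le C_n-1$, and (6) follows.

**Example:** The extra value in (6) may be needed. Take $n=1$ and the uniform distributions on $\{a,b\}$, $\{a,c\}$ and $\{a,d\}$, so that $C_1=2$. A list of length two must meet all three supports, and so it contains $a$. But by (5) it needs on the average $3/2$ entries in $\{b,c,d\}$. Hence $M_1=3$.

**Example:** Write $M(m,n)$ and $C(m,n)$ for the class of all memoryless sources on $m$ letters. For the Bernoulli class (6) gives $M(2,n)<C(2,n)+2$. For larger $m$ apply (7) to the count $j$ of the first letter. Here $\rho(j)\le\pi_j=\binom nj(j/n)^j(1-j/n)^{n-j}$. To each listed count attach uniformly random positions and an independent list for the remaining symbols, at the cost $M(m-1,n-j)$. This gives

$$M(m,n)\le\sum_j\pi_jM(m-1,n-j)+2\max_{j\le n}M(m-1,j).$$

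The numbers $C(m,n)$ satisfy this recursion with equality and without the last term, and they are of order $n^{(m-1)/2}$, [14]. By induction on $m$,

$$M(m,n)=C(m,n)\big(1+O(n^{-1/2})\big).$$

## 3 Attainment of the Lower Bound

We call a class of iid models *regular* if the following conditions hold.

- The set $\Omega\subset R^k$ is compact and convex, with nonempty interior.
- The density $f(x;\theta)$ is positive and three times continuously differentiable in $\theta$.
- Distinct parameters give distinct distributions, and the Fisher information $I(\theta)$ is positive definite.
- The first three derivatives of $\ln f(x;\theta)$ are bounded in norm on $\Omega$ by a function $H(x)$ with $\sup_\theta E_\theta e^{aH(X)}<\infty$ for some $a>0$.

A minimal exponential family is regular on every such $\Omega$ in the interior of its natural parameter space. On a finite alphabet the last condition is automatic. We call $\Omega$ *round* if it is a union of closed balls of one fixed radius, as it is when its boundary is twice continuously differentiable.

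The key quantity is the likelihood ratio statistic

$$W_\theta=\ln\frac{f(x^n;\hat\theta(x^n))}{f(x^n;\theta)},$$

where $\hat\theta$ is a measurable maximizer over $\Omega$. Let $w_\theta(s)$ be its quantile function under $P_\theta$. Since $d\mu=e^{W_\theta}dP_\theta$, every set with $P_\theta(A)=p$ satisfies

$$\mu(A)\ge\int_0^pe^{w_\theta(s)}\,ds. \tag{8}$$

Now $\lceil C_n\rceil$ independent draws from $\hat P$ all miss $A$ with probability at most $e^{-\mu(A)}$. If $2W_\theta$ were $\chi^2$ with two degrees of freedom, the integral in (8) would be $-\ln(1-p)$, which is exactly what (4) requires. By Wilks' theorem [16] there are asymptotically $k$ degrees of freedom, so three parameters leave room to spare.

We need two precise facts about regular classes, both proved in Appendix A. First, if $P_{\theta_n}(A_n)\to p$ along a sequence of sample sizes, then

$$\liminf\mu(A_n)\ge\int_0^pe^{F^{-1}(s)}\,ds. \tag{9}$$

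Here $F(w)=\Pr\{\chi_k^2\le2w\}$ if $\sqrt n\,\mathrm{dist}(\theta_n,\partial\Omega)\to\infty$. If $\Omega$ is round, (9) holds for arbitrary $\theta_n$ with Chernoff's boundary distribution [4],

$$F(w)=\tfrac12\Pr\{\chi^2_{k-1}\le2w\}+\tfrac12\Pr\{\chi^2_k\le2w\}. \tag{10}$$

Secondly, for $k\ge3$ there are constants $t_0\ge1$ and $b>0$ such that, for large $n$ and all $\theta$,

$$P_\theta(B)=e^{-t},\ t\ge t_0\quad\Longrightarrow\quad\mu(A)\ge8t\ \text{ or }\ \hat P(B)\le\tfrac12e^{-bt/2}. \tag{11}$$

Sets with $P_\theta(B)=0$ also have $\hat P(B)=0$ and can be ignored.

**Theorem 2** *Let the class be regular, with $\Omega$ round and $k\ge3$, and let $\lambda>1$. For all large $n$ the class is served by $\lceil\lambda C_n\rceil$ independent draws from the NML distribution.*

*Moreover, take any finite partition of the data space into cells $D_i$ with $0<\hat P(D_i)\le1/(\lambda C_n)$. The class is served by independent draws $Y_i$ from $\hat P(\cdot\,|D_i)$, one for each cell. If instead some cell has $\hat P(D_i)>1/C_n$, no list with one entry in each cell serves the class.*

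**Proof:** We claim that for large $n$ and all $\theta$

$$\lambda\mu(A)\ge-\ln P_\theta(B)\quad\text{whenever }P_\theta(B)\ge e^{-t_0}. \tag{12}$$

Otherwise there are violating pairs $\theta_n,A_n$ with $P_{\theta_n}(A_n)\to p<1$. The case $p=0$ is excluded by $\mu\ge P_{\theta_n}$ and $\lambda>1$. The case $p>0$ is excluded by (9), because $F(w)\le1-e^{-w}$.

Since $\hat P(B)^{\lambda C_n}\le e^{-\lambda\mu(A)}$ and $C_n\to\infty$, (11) and (12) give $\hat P(B)^{\lambda C_n}\le P_\theta(B)$ for all $B$. By (4) this proves the first claim. For the second put $q_i=\hat P(B|D_i)$. The inequality of the arithmetic and geometric means gives

$$v(B)=\prod_iq_i\le\prod_iq_i^{\lambda C_n\hat P(D_i)}\le\hat P(B)^{\lambda C_n}.$$

The last claim is (5) with $A=D_i$.

**Example:** The theorem fails for $k<3$. Take the normal models with unit covariance and mean in the unit ball, and let $M$ independent *NML* draws serve them.

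For $k=1$ the set $B=\{|\bar x|>1/2\}$ has $\hat P(B)\ge1/2$ and $P_0(B)\le e^{-n/8}$. Hence $M\ge n/(8\ln2)$, although $C_n$ is of order $\sqrt n$.

For $k=2$ take $\theta$ on the unit circle and $B=\{|\bar x-\theta|>r\}$. Then $P_\theta(B)=e^{-nr^2/2}$, $\lim\hat P(B)\ge1-r^2/2$, and $C_n\sim n/2$. Letting $r\to0$ we find $M\ge(2-o(1))C_n$.

To remove the factor $\lambda$ we give up independence. When (5) is an equality, a set on which $W_\theta$ vanishes can never receive two entries. We therefore make the entries repel each other at short range, while each keeps the distribution $\hat P$.

**Theorem 3** *Let the class be regular, with $\Omega$ round and $k\ge3$. There is a constant $c>0$ such that for all large $n$*

$$\lceil C_n\rceil\le M_n\le\lceil C_n+e^{-cn}\rceil. \tag{13}$$

*If the class is an exponential family with natural parameter $\theta$, then $M_n=\lceil C_n\rceil$ for all large $n$. The upper bounds are achieved by lists in which every entry has the NML distribution.*

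Appendix B contains the proof. A weaker conclusion holds without any condition on the dimension or the boundary.

**Theorem 4** *For every regular class, $M_n/C_n\to1$.*

This is proved in Appendix C.

**Discussion.** By Theorem 4, whenever Rissanen's formula [12] holds for a regular class, it also gives the length of the index, constant term included:

$$\ln M_n=\frac k2\ln\frac n{2\pi}+\ln\int_\Omega\sqrt{|I(\theta)|}\,d\theta+o(1).$$

We have not determined whether $M_n-C_n$ stays bounded for $k=2$, or for parameter sets with corners. Also, the rule that chooses $T$ comes from (4), and we make no claim about the cost of computing it.

## 4 Information and Noise

Suppose that the cells in Theorem 2 are defined by the value of $\hat\theta$. Then $T$ is simply the cell into which the estimate falls. In the terminology of [13], the noise $Y_i$ is obtained by drawing an estimate from the canonical prior restricted to cell $i$, and then a sequence from the corresponding 'benevolent' distribution. Thus the ingredients of Rissanen's decomposition do give an exact representation (2), and his cell probability $1/C_n$ is the threshold for it. The position of the data within its cell can depend on $\theta$ because the source sees the noise before it chooses the cell.

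The problem also singles out the *NML* distribution without any appeal to code length. By (5), a uniformly chosen entry of any list that serves the class has a distribution at least $(C_n/M)\hat P$. For the shortest lists of Theorem 3 this distribution is within $O(n^{-k/2})$ of $\hat P$ in total variation.

The representation (2) describes how the data can be generated. One cannot require in addition that the noise be computed from the data without knowledge of $\theta$. In the Bernoulli class a list so computed, even with randomization, would be independent of the number of ones, by Basu's theorem [2]. Since it contains the data, it would have to contain a string with each of the $n+1$ possible counts. By contrast, $C_n+2\sim\sqrt{\pi n/2}$ entries suffice in (2).

### Appendix A.

Estimates for regular classes. Here $c$ and $K$ denote positive constants, not always the same, which depend only on the class, and $n$ is large. Put

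$$\ell(\theta)=\ln f(X^n;\theta),\qquad S=n^{-1/2}\nabla\ell(\theta),\qquad \bar H=n^{-1}\sum_tH(X_t).$$

By dominated convergence, $I$ is continuous, $E_\theta S=0$, and $-E_\theta\nabla^2\ell(\theta)=nI(\theta)$.

*Comparison of the models.* With $d=|\theta-\theta'|$ and some $b>0$ we have

$$\int\sqrt{f(x^n;\theta)f(x^n;\theta')}\,dx^n\le e^{-cnd^2}, \tag{14}$$

$$P_{\theta'}(B)^2\le e^{Knd^2}P_\theta(B)\quad\text{for }d\le a/4, \tag{15}$$

$$\mu(B)\le e^{Kn}P_\theta(B)^b. \tag{16}$$

For (14) it suffices that the Hellinger distance for one observation be at least $cd$. If this failed, compactness and Fatou's lemma would give either two parameters with the same distribution or a null vector of some $I(\theta)$.

For (15), the bound $|f(x;\theta')/f(x;\theta)-1|\le dHe^{dH}$ shows that this ratio has second moment at most $1+Kd^2$. Apply Schwarz' inequality to the product of $n$ ratios.

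For (16) put $\bar f(x)=\sup_\theta f(x;\theta)$. Covering $\Omega$ by finitely many balls of radius $a/2$ shows that $\int\bar fe^{aH/2}<\infty$. Also $\bar f\le f(\cdot\,;\theta)e^{H\,\mathrm{diam}\,\Omega}$, so that $\bar f\le f(\cdot\,;\theta)^b(\bar fe^{aH/2})^{1-b}$ for small $b$. Apply Hölder's inequality to $\int_B\prod_t\bar f(x_t)$.

*The size of $C_n$.* Put $V=|S|+\bar H$. For $|u|\le1$ and $\theta+u/\sqrt n\in\Omega$,

$$\ell(\theta+u/\sqrt n)-\ell(\theta)\le|u|V,\qquad E_\theta e^{2V}\le K. \tag{17}$$

The first bound is Taylor's formula. The second follows from $E_\theta e^{4\bar H}\le(E_\theta e^{aH})^{4/a}$ and from $E_\theta e^{\xi'S}\le(1+K/n)^n$ for $\xi\in\{-4,4\}^k$. Hence the subclass in any ball of radius $n^{-1/2}$ centered in $\Omega$ has a normalizing constant at most $K$.

Next let points $\theta_j\in\Omega$ have mutual distances at least $R/\sqrt n$, and write $f_j=f(x^n;\theta_j)$. For a large constant $R$, (14) gives $\sum_{i\ne j}\int\min(f_i,f_j)\le1/4$ for each $j$. Since $\max_jf_j\ge\sum_jf_j-\sum_{i<j}\min(f_i,f_j)$,

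$$\mu(A)\ge\sum_j\big(P_{\theta_j}(A)-\tfrac14\big). \tag{18}$$

Packing and covering $\Omega$ we conclude that

$$cn^{k/2}\le C_n\le Kn^{k/2}. \tag{19}$$

*Proof of (11).* Put $t_1=(2K+2)/b$, with $K$ from (16). For $t\ge t_1n$, (16) gives the second alternative.

For $t\le t_1n$ put $d=\kappa\sqrt{t/n}$, where $\kappa$ is a small constant. By (15), $P_{\theta'}(B)\le e^{-t/4}$ for all $\theta'$ within distance $d$ of $\theta$. By convexity these parameters include a ball of radius $cd$, and hence at least $c't^{k/2}$ points separated as in (18). For $t\ge6$ each contributes at least $1/2$ to the sum. As $k\ge3$, we get $\mu(A)\ge8t$ once $t$ exceeds a constant $t_0$.

*Proof of (9).* Choose matrices $L_n$ such that $L_n'I(\theta_n)L_n$ is the identity. Call $u$ admissible if $\theta_n+L_nu/\sqrt n\in\Omega$. By Taylor's formula and Chebyshev's inequality, uniformly for bounded admissible $u$,

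$$\ell(\theta_n+L_nu/\sqrt n)-\ell(\theta_n)=u'L_n'S-\tfrac12|u|^2+o_P(1). \tag{20}$$

By Lyapunov's theorem $L_n'S$ converges in distribution to a standard normal vector $Z$.

If $\sqrt n\,\mathrm{dist}(\theta_n,\partial\Omega)\to\infty$, every compact set $\Gamma$ is eventually admissible. If $\Omega$ is a union of balls of radius $r$, each of its points lies on the surface of a ball of radius $r/2$ contained in $\Omega$. After a rotation of $L_n$ the admissible set then contains the ball $|u|^2\le c\sqrt n\,u_k$, and so eventually every compact $\Gamma\subset\{u_k>0\}$. In either case

$$\limsup P_{\theta_n}\{W_{\theta_n}\le w\}\le\inf_\Gamma\Pr\Big\{\sup_{u\in\Gamma}\big(u'Z-\tfrac12|u|^2\big)\le w\Big\}=F(w), \tag{21}$$

since the supremum is $|Z|^2/2$ over the whole space and $(Z_1^2+\dots+Z_{k-1}^2+(Z_k^+)^2)/2$ over the half space. Hence $\liminf w_{\theta_n}(s)\ge F^{-1}(s)$, and (9) follows from (8) and Fatou's lemma.

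*Small neighborhoods.* Let $\Omega$ be round and $k\ge3$. For each $\epsilon>0$ there is an $\eta>0$ such that, for large $n$ and all $\theta$,

$$\mu\{|\hat\theta-\theta|\le2\eta/\sqrt n\}\le\epsilon/2. \tag{22}$$

Indeed, for $2\eta\le1$ we have $W_\theta\le2\eta V\le V$ on this set. By Schwarz' inequality and (17), the square of its measure is at most

$$K\big(P_\theta\{W_\theta\le\sqrt\eta\}+P_\theta\{2V\ge1/\sqrt\eta\}\big).$$

By (21) and (17) this is uniformly small for small $\eta$ and large $n$.

*Location of the estimate.* There are sets $\mathcal E_\theta$ with $P_\theta(\mathcal E_\theta)\le e^{-cn}$ such that

$$W_\theta\ge cn|\hat\theta-\theta|^2\quad\text{outside }\mathcal E_\theta. \tag{23}$$

Let $4\kappa>0$ be a lower bound for the eigenvalues of $I$ on $\Omega$. By Bernstein's inequality, except with exponentially small probability, $\bar H$ is at most a constant $K_0$ and $-\nabla^2\ell(\theta)\ge3\kappa n$. Then $\ell$ has Lipschitz constant $K_0n$, and $-\nabla^2\ell\ge2\kappa n$ within distance $\delta=\kappa/K_0$ of $\theta$.

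By (14) and Markov's inequality there is a $c_1>0$ such that

$$P_\theta\{\ell(\theta')-\ell(\theta)\ge-c_1n\}\le e^{-c_1n/2}\quad\text{for }|\theta'-\theta|\ge\delta/2.$$

Apply this to a fixed finite net of mesh $\min(\delta/2,c_1/K_0)$. It follows that $|\hat\theta-\theta|\le\delta$, again except with exponentially small probability.

On the segment from $\hat\theta$ to $\theta$ the function $\ell$ now starts with a nonpositive slope and has second derivative at most $-2\kappa n$. This gives (23). In an exponential family $-\nabla^2\ell=nI$ everywhere, and we may take $\mathcal E_\theta$ empty.

### Appendix B.

Proof of Theorem 3. Put $\beta=\sup_\theta P_\theta(\mathcal E_\theta)$ and $M=\lceil(1+10\beta)C_n\rceil$, so that $C_n\le M\le2C_n$ for large $n$. By (19) the number $\beta C_n$ is exponentially small, and in an exponential family it is zero. It therefore suffices to construct a list of length $M$ that serves the class.

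*The constants.* Take $t_0$ from (11) and $F$ from (10). We have

$$\frac{F(w)}{1-e^{-w}}\le\frac12+\frac{\Pr\{\chi_3^2\le2w\}}{2\Pr\{\chi_2^2\le2w\}}.$$

The right hand side is continuous and less than one for $w>0$, and it tends to $1/2$ as $w\to0$. We can thus fix $0<\epsilon\le1/100$ so that, with $G=1+4\epsilon$,

$$GF(w)<1-e^{-w}\quad\text{for }0<w\le F^{-1}(1-e^{-t_0}).$$

For $0<p\le1-e^{-t_0}$ this gives $Gp<1$ and

$$\int_0^pe^{F^{-1}(s)}ds>\int_0^p\frac{ds}{1-Gs}=-\frac1G\ln(1-Gp). \tag{24}$$

Take $\eta$ from (22), and call two sequences *close* if their estimates differ by at most $2\eta/\sqrt n$.

*The list.* We draw the entries in turn, each with distribution $\hat P$ and no two of them close. Let $y$ denote the entries already drawn and $\alpha$ their joint distribution. Let $\mathcal N$ be the set of pairs $(y,x)$ in which $x$ is close to an entry of $y$. By (22) and the union bound, every section of $\mathcal N$, in either variable, has probability at most $M\epsilon/(2C_n)\le\epsilon$.

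We remove the mass of $\alpha\times\hat P$ from $\mathcal N$ by the usual two-by-two switches that preserve the margins of a table. For $(y,x)\in\mathcal N$ consider the pairs $(y',x')$ for which none of $(y',x')$, $(y,x')$, $(y',x)$ lies in $\mathcal N$. They have probability $z(y,x)\ge1-3\epsilon\ge1/2$. Define a measure on quadruples $(y,x,y',x')$ whose density with respect to $(\alpha\times\hat P)^2$ is $1/z(y,x)$ on these configurations and zero elsewhere.

Let $\omega_1,\omega_2,\omega_3,\omega_4$ be the densities of its marginals on $(y,x)$, $(y',x')$, $(y,x')$ and $(y',x)$, respectively. Then $\omega_1$ is the indicator of $\mathcal N$. The other three vanish on $\mathcal N$ and are at most $2\epsilon$. The function

$$g=1-\omega_1-\omega_2+\omega_3+\omega_4$$

integrates to one in each variable, because the corrections cancel in pairs. It vanishes on $\mathcal N$ and lies between $1-2\epsilon$ and $G$ elsewhere. Draw the next entry with the conditional density $g(y,\cdot)$ with respect to $\hat P$. It has the distribution $\hat P$, and it is close to no earlier entry.

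*Three bounds.* Put $s=\mu(A)$, and let $h=1-v(B)$ be the probability that the list meets $A$. Let $A_0\subset A$ consist of mutually close sequences. Then

$$h\ge(1-e^{-Gs})/G, \tag{25}$$

$$h\ge s\big(M/C_n-5\mu(A\setminus A_0)\big), \tag{26}$$

$$v(B)\le\min\{2e^{-s/4},\ (G\hat P(B))^M\}. \tag{27}$$

For (25) let $h_i$ be the probability that the first $i$ entries meet $A$. Since $Y_i$ has distribution $\hat P$ and conditional density at most $G$,

$$h_i-h_{i-1}\ge\hat P(A)(1-Gh_{i-1}).$$

Thus the nonincreasing quantity $1-Gh_i$, as long as it is positive, is multiplied at each step by at most $e^{-G\hat P(A)}$. As $M\hat P(A)\ge s$, (25) follows.

For (26) note that two entries cannot both lie in $A_0$. Hence for $i<j$

$$\Pr\{Y_i,Y_j\in A\}\le2G\hat P(A)\hat P(A\setminus A_0).$$

Now use Bonferroni's inequality and $G(M/C_n)^2\le5$.

The second bound in (27) follows from $g\le G$. For the first, let $\xi(x)$ be the $\mu$-measure of the part of $A$ that is close to $x$. Then $\xi\le\epsilon/2$, and by symmetry $\int\xi\,d\mu\le\epsilon s/2$. Since $e^u\le1+2u$ on $[0,1]$, successive conditioning gives

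$$E\exp\Big(\frac2\epsilon\sum_i\xi(Y_i)\Big)\le\Big(1+\frac{2Gs}{C_n}\Big)^M\le e^{4Gs}.$$

So $\sum_i\xi(Y_i)$ exceeds $s/2$ with probability at most $e^{4Gs-s/\epsilon}\le e^{-s}$. As long as the partial sum does not exceed $s/2$, the next entry falls in $A$ with conditional probability at least $(1-2\epsilon)s/(2C_n)\ge s/(4C_n)$. Therefore $v(B)\le e^{-s}+e^{-s/4}$.

*Verification of (4).* Put $p=P_\theta(A)$. We must show that $h\ge p$. With $c$ from (23) define

$$w_0=\min(c\eta^2,\ln2),\qquad s_0=(1-e^{-w_0})/5,\qquad p_0=(1-e^{-Gs_0})/G.$$

These constants do not depend on $n$. There are four cases.

1. Let $1-p=e^{-t}$ with $t\ge t_0$. By (11) and (27), $v(B)$ is at most $2e^{-2t}$ or at most $e^{-bMt/2}$. Both are at most $e^{-t}$ for large $n$.

2. Let $p_0\le p\le1-e^{-t_0}$. For large $n$ we have $s\ge-G^{-1}\ln(1-Gp)$ for all such $\theta$ and $A$. Otherwise a sequence of violations with convergent $p$ would contradict (9) and (24). Now (25) gives $h\ge p$.

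3. Let $p<p_0$ and $s\ge s_0$. Then (25) gives $h\ge p_0>p$.

4. Let $s<s_0$. Take $A_0=A\cap\{|\hat\theta-\theta|\le\eta/\sqrt n\}$, and let $A_1$ be the part of $A\setminus A_0$ where $W_\theta\ge w_0$. By (23) the rest of $A\setminus A_0$ lies in $\mathcal E_\theta$. There $W_\theta<\ln2$, so that its $\mu$-measure is at most $2\beta$. By (26) and $dP_\theta=e^{-W_\theta}d\mu$,

$$h\ge s\big(M/C_n-10\beta\big)-5s\mu(A_1)\ge s-(1-e^{-w_0})\mu(A_1)\ge p.$$

Thus the list serves every $\theta$.

### Appendix C.

Proof of Theorem 4. First let $k\ge2$, and fix $\delta>0$. We join three lists. It suffices that for each $\theta$ and $B$ one of them satisfies (4).

For the first, take a maximal subset of $\Omega$ with mutual distances at least $R/\sqrt n$. For each of its points $\theta'$ make three independent draws from $P_{\theta'}$. By (19) we can fix $R$ so that there are at most $\delta C_n$ draws for large $n$. Applied to the point nearest to $\theta$, (15) gives

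$$v(B)\le\big(e^{KR^2}P_\theta(B)\big)^{3/2}.$$

This is at most $P_\theta(B)$ when $P_\theta(B)\le e^{-\tau}$, where $\tau=3KR^2$. From now on let $P_\theta(B)\ge e^{-\tau}$.

The second list consists of $\lceil(1+\delta)C_n\rceil$ independent draws from $\hat P$. For parameters at distance at least $n^{-1/4}$ from the boundary, (9) holds with $F(w)=\Pr\{\chi_k^2\le2w\}\le1-e^{-w}$. The proof of (12) applies to them, with $\lambda=1+\delta$ and $\tau$ in place of $t_0$, and gives (4).

The remaining parameters are covered by $o(n^{k/2})$ balls of radius $n^{-1/2}$ centered in $\Omega$. By (17), the *NML* distribution of the subclass in such a ball is at least $P_\theta/K$ for each of its parameters. The third list has $\lceil Ke^\tau\rceil$ independent draws from each of these distributions. With $p=P_\theta(A)$,

$$v(B)\le\exp(-e^\tau p)\le\exp\big(-p/(1-p)\big)\le1-p.$$

The total length is at most $(1+2\delta+o(1))C_n$, which proves the theorem for $k\ge2$.

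For $k=1$ we use Theorem 1. Since $E_\theta|S|$ is bounded and tends to $\sqrt{2I(\theta)/\pi}$,

$$M_n\le3+\frac{\sqrt n}2\int_\Omega E_\theta|S|\,d\theta=(1+o(1))\sqrt{\frac n{2\pi}}\int_\Omega\sqrt{I(\theta)}\,d\theta. \tag{28}$$

For a matching lower bound on $C_n$ take a grid $\theta_j$ of spacing $\delta/\sqrt n$. Let $D_j$ be the set where $\theta_j$ is the unique maximizer of the likelihood on the grid. By (14),

$$P_{\theta_j}\{\ell(\theta_i)\ge\ell(\theta_j)\}\le e^{-c\delta^2(i-j)^2}.$$

Using this for large $|i-j|$ and (20) for the other indexes we get, uniformly in $j$,

$$P_{\theta_j}(D_j)\ge\Pr\big\{|Z|<\tfrac12\delta\sqrt{I(\theta_j)}\big\}-o(1).$$

Now $C_n\ge\sum_jP_{\theta_j}(D_j)$. Letting first $n\to\infty$ and then $\delta\to0$, we see that $C_n$ is asymptotically at least the right hand side of (28). This completes the proof.

## References

[1] Balasubramanian, V. (1997), 'Statistical Inference, Occam's Razor, and Statistical Mechanics on the Space of Probability Distributions', *Neural Computation*, Vol. **9**, 349-368

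[2] Basu, D. (1955), 'On Statistics Independent of a Complete Sufficient Statistic', *Sankhyā*, Vol. **15**, 377-380

[3] Border, K.C. (1991), 'Implementation of Reduced Form Auctions: A Geometric Approach', *Econometrica*, Vol. **59**, 1175-1187

[4] Chernoff, H. (1954), 'On the Distribution of the Likelihood Ratio', *Annals of Mathematical Statistics*, Vol. **25**, 573-578

[5] Cubitt, T.S., Leung, D., Matthews, W., and Winter, A. (2011), 'Zero-Error Channel Capacity and Simulation Assisted by Non-Local Correlations', *IEEE Trans. Information Theory*, Vol. **IT-57**, 5509-5523

[6] Frenkel, P.E. (2022), 'Classical Simulations of Communication Channels', *Quantum*, Vol. **6**, 751

[7] Frenkel, P.E. and Weiner, M. (2015), 'Classical Information Storage in an $n$-Level Quantum System', *Communications in Mathematical Physics*, Vol. **340**, 563-574

[8] Hayashi, M. and Tan, V.Y.F. (2018), 'Minimum Rates of Approximate Sufficient Statistics', *IEEE Trans. Information Theory*, Vol. **IT-64**, 875-888

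[9] Li, C.T. (2026), 'The Optimal Constant for One-Shot Channel Simulation and Strong Functional Representation Lemma', arXiv:2611.13397

[10] Makur, A. and Singh, J. (2023), 'Doeblin Coefficients and Related Measures', arXiv:2309.08475

[11] Oufkir, A., Fawzi, O., and Berta, M. (2024), 'Optimality of Meta-Converse for Channel Simulation', arXiv:2410.08140

[12] Rissanen, J. (1996), 'Fisher Information and Stochastic Complexity', *IEEE Trans. Information Theory*, Vol. **IT-42**, 40-47

[13] Rissanen, J. (2001), 'Strong Optimality of the Normalized ML Models as Universal Codes and Information in Data', *IEEE Trans. Information Theory*, Vol. **IT-47**, 1712-1717

[14] Shtarkov, Yu.M. (1987), 'Universal Sequential Coding of Single Messages', *Problems of Information Transmission*, Vol. **23**, No. 3, 3-17

[15] Strassen, V. (1965), 'The Existence of Probability Measures with Given Marginals', *Annals of Mathematical Statistics*, Vol. **36**, 423-439

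[16] Wilks, S.S. (1938), 'The Large-Sample Distribution of the Likelihood Ratio for Testing Composite Hypotheses', *Annals of Mathematical Statistics*, Vol. **9**, 60-62

[17] Wilson, D.B. (2000), 'Layered Multishift Coupling for Use in Perfect Sampling Algorithms (with a Primer on CFTP)', in *Monte Carlo Methods*, Fields Institute Communications, Vol. **26**
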